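# Likelihood-informed model reduction for quasilinear problems: optimal order and the price of stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension reduction restricts a Bayesian inverse problem to a few likelihood-informed directions. Model reduction also projects the governing equation, and we ask how much accuracy this second step must lose. We consider load inference for strongly monotone quasilinear elliptic systems. The stress law derives from an energy, is $C^1$ and Lipschitz, and is spatially homogeneous and nonlinear on some ball. For every $r\ge2$ and every prior with finite second moment, we prove that well-posed Petrov–Galerkin models of order $r$ for the continuous problem approximate every rank-$r$ surrogate arbitrarily well in mean square. The two classes therefore have the same infimal data-averaged Kullback–Leibler error, regardless of the Kolmogorov widths of the solution set. Galerkin models of order at most $2r$ do as well if their linear read-out may be fitted. We then show that this cannot in general be done stably. For one fixed smooth law, there are constrained bars with one sensor and a Gaussian prior of rank $n$ on which order $n$ gives any accuracy, whereas reaching a fixed accuracy within the stability bound of the full model takes order $n^{\Theta(n)}$.

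## 1 Introduction

Bayesian inference of the load on a structure requires many evaluations of a forward model. Each evaluation solves an equilibrium equation and observes the solution. If the material is nonlinear, then each evaluation is a large nonlinear solve.

The data often inform only a few directions of the unknown. *Dimension reduction* exploits this by replacing the forward model with a function of $r$ likelihood-informed coordinates. The optimal choice is known for linear Gaussian problems [15]. For nonlinear problems with Gaussian priors, the error is bounded by the trailing eigenvalues of an averaged Hessian [18]. *Model reduction* goes further and projects the equation onto $r$-dimensional trial and test spaces, so that only $r$ equations remain.

Scheffels et al. [14] proposed such a reduced-order model (ROM) for linear load inference. Lie, Scheffels and Ullmann [9] bounded its error, proved that it is exact when its order equals the number of sensors, and found that it is not optimal at lower orders. They asked for an optimal likelihood-informed model reduction method, and for structure-preserving methods for nonlinear equations.

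For a linear equation, a change of trial basis restores optimality; see Section 2.2. For a nonlinear equation there is an apparent obstruction. Even if the load has finitely many parameters, the solutions can span an infinite-dimensional space. One therefore expects the order of a ROM to grow as the tolerance decreases.

The main contribution of this paper is to show that the order need not grow. Under Assumptions 2.1 and 2.2, Petrov–Galerkin models of order $r\ge2$ are dense among all rank-$r$ surrogates (Theorem 3.2). Model reduction and dimension reduction thus have the same infimal posterior error at the same $r$ (Corollary 3.3). Galerkin projection, which preserves the convex energy, achieves this error at order at most $2r$ with a fitted read-out (Theorem 3.4).

The second contribution is a lower bound that covers all trial spaces, test spaces and linear read-outs (Theorem 3.5). On certain problems with one sensor and prior rank $n$, every accurate ROM has order, stability constant or read-out norm at least $n^{cn}$. Stable models attain this order up to the value of $c$. Thus no method for this class of problems can be both near-optimal in order and uniformly stable.

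Both results rest on one observation: a projected nonlinear operator is a neural network with one hidden layer. The trial functions supply the inner weights, the test functions the outer weights, and the material the activation. The order of the ROM does not limit the width of this network, which gives the first result. Order and stability together limit its metric entropy, which gives the second.

### 1.1 Related literature

Likelihood-informed subspaces for nonlinear problems were introduced in [5]. The surrogates that serve as our benchmark, and their error bounds, are due to [18, 11]. Likelihood-informed model reduction for linear equations is studied in [13, 14, 9]. For nonlinear forward models, [6] combines parameter reduction with snapshot-based state reduction. Yi and Qian [16] project nonlinear dynamics onto the likelihood-informed subspace with good numerical results, and note that the linear stability and error guarantees do not carry over.

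Standard goal-oriented estimates bound the output error by a product of primal and dual approximation errors [17]. Optimised test spaces are used in [3, 12]. In particular, Brevis, Muga and van der Zee [3] train test spaces for linear equations so that very coarse trial spaces give accurate outputs. The closest realisation result that we know is due to Mlinarić and Gugercin [10, Section 5]. They show that, generically, linear parameter-separable reduced models arise by Petrov–Galerkin projection. Their class of reduced models is finite-dimensional, whereas we approximate arbitrary nonlinear maps and retain global well-posedness.

Our proofs use Hornik's approximation theorem [8], approximation by diffeomorphisms as in [2], and the rescaled test fields that are standard in the calculus of variations. The lower bound uses the sampling argument of Maurey and Barron [1]. Related separations for shallow networks appear in [7], and the principle that stability turns entropy into a lower bound is developed in [4]. The Fourier construction in Section 4.2 is modelled on quantum phase estimation.

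### 1.2 Outline

Section 2 describes the inverse problem and the two kinds of approximation. Section 3 states the main results. Section 4 presents two examples, the second of which yields the lower bound. We conclude in Section 5 and give the proofs in Appendix A.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\operatorname{Lip}$ for the Lipschitz constant, and $\mathrm{D_{KL}}$ for the Kullback–Leibler divergence. The dual of a Hilbert space $\mathcal V$ is $\mathcal V^*$, with norm $\|\cdot\|_*$. A linear map $W:\mathbb R^r\to\mathcal V$ has columns $w_j$, and $W^*f=(\langle f,w_j\rangle)_{j\le r}$. Linear maps carry the operator norm. The space $C_0(\mathbb R)$ consists of the continuous functions that vanish at infinity, and $\mathbb T=\mathbb R/2\pi\mathbb Z$.

## 2 Setting

**Assumption 2.1.** The data are $Y=G(f)+Z$, where
$$
G=C\circ K^{-1},\qquad \langle K(u),w\rangle=\int_D\sigma(z,\nabla u):\nabla w\,dz\quad(u,w\in\mathcal V),\tag{2.1}
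$$
and the following hold.

1. The set $D\subset\mathbb R^d$ is bounded and open. The space $\mathcal V$ is a closed subspace of $H^1(D;\mathbb R^N)$ on which $\|u\|:=\|\nabla u\|_{L^2}$ is an equivalent norm.
2. The stress $\sigma(z,F)=\partial_F\Psi(z,F)$ is measurable in $z$, and $C^1$ and $L$-Lipschitz in $F$, with $\sigma(\cdot,0)\in L^2$. For some $\alpha>0$, $\langle K(u)-K(v),u-v\rangle\ge\alpha\|u-v\|^2$ for all $u,v\in\mathcal V$.
3. The observation operator $C:\mathcal V\to\mathbb R^m$ is linear, bounded and surjective. The load $f$ has a prior $\mu$ on $\mathcal V^*$ with $\mathbb E\|f\|_*^2<\infty$, and $Z\sim\mathcal N(0,I_m)$ is independent of $f$.

Strong monotonicity makes $K$ invertible, with $\operatorname{Lip}(K^{-1})\le1/\alpha$. A general noise covariance can be absorbed into $C$. By Korn's inequality, the assumption covers clamped bars and plates in small-strain elasticity with uniformly convex $C^2$ energies of bounded Hessian.

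**Assumption 2.2.** There is a ball $B\subset D$ such that $C_c^\infty(B;\mathbb R^N)\subset\mathcal V$ and $\sigma(z,\cdot)=\sigma_0$ for $z\in B$, where $\sigma_0$ is not affine.

The posterior is $\mu^y(df)\propto\exp(-\frac12|y-G(f)|^2)\mu(df)$. Replacing $G$ by $\widehat G\in L^2(\mu;\mathbb R^m)$ gives an approximate posterior $\widehat\mu^y$. We measure its error by
$$
\mathcal D(\widehat G):=\mathbb E\,\mathrm{D_{KL}}(\mu^Y\|\widehat\mu^Y).
$$
The following consequence of the chain rule is standard.

**Lemma 2.3.** Under Assumption 2.1, $\mathcal D(\widehat G)\le\frac12\mathbb E|G-\widehat G|^2$, and $\mathcal D$ is upper semicontinuous on $L^2(\mu;\mathbb R^m)$.

### 2.1 Optimal low-rank approximation

A *rank-$r$ surrogate* is a map
$$
\widetilde G(f)=b+Ug(W^*f),\tag{2.2}
$$
where $b\in\mathbb R^m$, $U\in\mathbb R^{m\times r}$, $W:\mathbb R^r\to\mathcal V$ is linear, and $g:\mathbb R^r\to\mathbb R^r$ is any Borel map with $\mathbb E|g(W^*f)|^2<\infty$. We denote this class by $\mathscr S_r$. Its members need not satisfy any projected equation. We recall the following bound; see [18] and [11, Proposition 2.2].

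**Proposition 2.4.** Suppose Assumption 2.1 holds and $f=f_0+S\xi$, where $\xi\sim\mathcal N(0,I_n)$ and $S:\mathbb R^n\to\mathcal V^*$ is linear and injective. Put $h(\xi)=G(f_0+S\xi)$. Let $\delta_j^2$ and $\lambda_j$ be the decreasing eigenvalues of $\mathcal H=\mathbb E[Dh^\top Dh]$ and $\operatorname{Cov}(h)$ respectively. Then some $\widetilde G\in\mathscr S_r$ satisfies
$$
\mathbb E|G-\widetilde G|^2\le\sum_{j>r}\delta_j^2+\sum_{j>r}\lambda_j.
$$

The proofs of Lemma 2.3 and Proposition 2.4 are in Appendix A.1. The matrix $\mathcal H$ is the averaged prior-preconditioned Gauss–Newton Hessian. Its rank is the analogue of the intrinsic dimension in [9].

### 2.2 Reduced-order model

A *ROM of order $r$* consists of a reference state $u_0\in\mathcal V$ and linear maps $V,W:\mathbb R^r\to\mathcal V$. Its reduced operator is
$$
\widehat K(x)=W^*K(u_0+Vx),\qquad x\in\mathbb R^r.
$$
The ROM is *well-posed* if $\widehat K$ is a bijection of $\mathbb R^r$ with Lipschitz inverse. In that case $V$ and $W$ are injective, and we define
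$$
\widehat u(f)=u_0+V\widehat K^{-1}(W^*f),\qquad \widehat G=C\widehat u,\qquad \kappa=\operatorname{Lip}(\widehat u:\mathcal V^*\to\mathcal V).\tag{2.3}
$$
Let $\mathscr R_r$ be the class of these forward models. Clearly $\mathscr R_r\subset\mathscr S_r$.

The *stability constant* $\kappa$ does not depend on the bases chosen for the two spaces. For a linear equation it is the reciprocal of the inf-sup constant. A *Galerkin* ROM has $W=V$ injective. It minimises the potential energy over the trial space and is always well-posed, with $\kappa\le1/\alpha$. We also consider *fitted read-outs* $\widehat G=\widetilde b+\widetilde C\widehat u$, where $\widetilde b\in\mathbb R^m$ and $\widetilde C:\mathcal V\to\mathbb R^m$ is linear and bounded.

Suppose for a moment that $K$ is linear. The optimal low-rank forward model is then $GV_rW_r^*$, where the columns of $V_r$ are loads and $W_r^*V_r=I_r$ [15, 9]. The trial basis $K^{-1}V_r$ and the test basis $W_r$ reproduce it exactly.

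For any $K$, the reduced state solves the full equation for the modified load $\widetilde f=K(\widehat u(f))$, and $W^*\widetilde f=W^*f$. Hence the ROM is exact whenever $G$ factors through $W^*$ on all of $\mathcal V^*$. This explains the exactness at order $m$ in [9]. For nonlinear $K$, however, $\mathcal H$ describes $G$ only on the support of the prior, and $\widetilde f$ can leave that support.

## 3 Error analysis

The first result shows that changing the bases inside $B$ adds a prescribed network to the reduced operator.

**Lemma 3.1.** Under Assumptions 2.1 and 2.2, there are Lipschitz functions $\rho,\rho_0\in C^1(\mathbb R)$ with the following properties.

1. The function $\rho$ is not affine, and $\rho'(\cdot+h)-\rho'\in C_0(\mathbb R)$ for every $h\in\mathbb R$. Moreover, $\rho_0(0)=0$ and $\inf\rho_0'>0$.
2. Let $u_0$ and the columns of $V,W$ be constant on a ball $B'\subset B$. Let $H(x)=\sum_{l\ge1}c_l\rho_l(a_l\cdot x+b_l)$ be a finite sum with $a_l,c_l\in\mathbb R^r$, $b_l\in\mathbb R$ and $\rho_l\in\{\rho,\rho_0\}$. For every $\varepsilon>0$, there is a ROM $(\widetilde u_0,\widetilde V,\widetilde W)$ that agrees with $(u_0,V,W)$ outside $B'$, has reduced operator exactly $\widehat K+H$, and satisfies
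$$
\|\widetilde u_0-u_0\|+\|\widetilde V-V\|\le\varepsilon,\qquad \mathbb E|\widetilde W^*f-W^*f|^2\le\varepsilon.\tag{3.1}
$$

The change in the trial functions is small in energy. The change in the test functions can be large, but it oscillates so quickly that typical loads hardly act on it. This leads to the main result.

**Theorem 3.2.** Suppose Assumptions 2.1 and 2.2 hold, and let $r\ge2$. Let $u_0\in\mathcal V$, let $V,W:\mathbb R^r\to\mathcal V$ be linear, and let $g:\mathbb R^r\to\mathbb R^r$ be Borel with $\mathbb E|g(W^*f)|^2<\infty$. For every $\varepsilon>0$, there is a well-posed ROM $(\widetilde u_0,\widetilde V,\widetilde W)$ of order $r$ that agrees with $(u_0,V,W)$ outside $B$, satisfies (3.1), and has reduced state $\widehat u$ with
$$
\mathbb E\|\widehat u(f)-u_0-Vg(W^*f)\|^2\le\varepsilon.
$$

**Corollary 3.3 (Optimal likelihood-informed model reduction).** Suppose Assumptions 2.1 and 2.2 hold, and let $r\ge2$. Then $\mathscr R_r$ is dense in $\mathscr S_r$ for the $L^2(\mu)$ norm, and
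$$
\inf_{\widehat G\in\mathscr R_r}\mathcal D(\widehat G)=\inf_{\widetilde G\in\mathscr S_r}\mathcal D(\widetilde G).\tag{3.2}
$$
For the Gaussian prior of Proposition 2.4, this value is at most $\frac12\sum_{j>r}\delta_j^2+\frac12\sum_{j>r}\lambda_j$. In particular, it is zero if $r\ge\max\{m,\operatorname{rank}\mathcal H\}$.

The last statement is a nonlinear counterpart of exactness at the intrinsic dimension. The order stays fixed while the tolerance tends to zero, and the observation operator is unchanged. We exclude $r=1$ because $\widehat K^{-1}$ is then necessarily monotone.

A Petrov–Galerkin model need not have an energy. The next result preserves the variational structure, at the cost of at most doubling the order and fitting the read-out.

**Theorem 3.4 (Structure-preserving reduction).** Suppose Assumptions 2.1 and 2.2 hold. Let $r\ge1$, $\widetilde G\in\mathscr S_r$ and $\varepsilon>0$. There is a Galerkin ROM of order $r+\min\{r,m\}$ with a fitted read-out such that
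$$
\mathbb E|\widehat G-\widetilde G|^2\le\varepsilon,\qquad \mathcal D(\widehat G)\le\mathcal D(\widetilde G)+\varepsilon.
$$

These four results are proved in Appendix A.2. Theorem 3.2 gives no bound on $\kappa$, and Theorem 3.4 gives none on $\|\widetilde C\|$. The next theorem shows that no moderate bound is possible, even at a much larger order.

**Theorem 3.5 (The price of stability).** There are absolute constants $c>0$ and $n_0$, and a smooth law $\sigma:\mathbb R\to\mathbb R$ with $\frac23\le\sigma'\le2$, for which the following holds. For each $n\ge n_0$, there is a bar with this law and finitely many linear constraints that satisfies Assumptions 2.1 and 2.2 with $\alpha=\frac23$. It has $m=1$, $\|C\|=1$, and a Gaussian prior of rank $n$ with $\|S\|\le n^6$. Moreover:

1. Every well-posed ROM of order $r$ with read-out $\widetilde b+\widetilde C\widehat u$ and $\mathcal D(\widehat G)\le c$ satisfies
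$$
\max\{r,\kappa,\|\widetilde C\|\}\ge n^{cn}.
$$
2. For each $\varepsilon\in(0,1)$, some Galerkin ROM with read-out $C$, $\kappa\le\frac32$ and order at most $(n^{13}/(c\varepsilon))^n$ has $\mathcal D(\widehat G)\le\varepsilon$.

The bar is constructed in Section 4.2, and the proof is in Appendix A.3. By Corollary 3.3, order $n$ suffices on the same bar for every tolerance.

**Remark 3.6 (Scope).** Theorems 3.2 and 3.4 take a surrogate as input. They bound the number of reduced equations, but not the cost of evaluating $\widehat K$, and the infimum in (3.2) need not be attained.

The bases have fine-scale structure and need not lie in a given finite element space. Approximating them in $\mathcal V$ changes $\widehat K(x)$ by $o(1)(1+|x|)$. Hence Theorem 3.4 persists on all sufficiently fine conforming meshes. For Theorem 3.2, the discretised equations remain solvable by Brouwer's theorem, and all their solutions lie within $o(1)(1+\|f\|_*)$ of the original one. We do not claim that they remain unique.

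## 4 Examples

The first example is an explicit ROM that is both exact and stable. The second is the structure behind Theorem 3.5.

### 4.1 Cantilever bar

Let $D=(0,1)$ and $u(0)=0$. Take $\sigma(e)=e+\beta|e|$ with $0<\beta<1$, so that the rigidities in tension and compression differ. This law is not $C^1$, but the definitions of Section 2.2 still apply. Let
$$
\langle f,w\rangle=\int_0^1(a\cdot\xi)\,w'\,dz,\qquad Cu=\int_0^1c\,u'\,dz.
$$
Here $a(z)\in\mathbb R^n$ and $c(z)\in\mathbb R^m$ are constant on each of $J$ elements, with $\int aa^\top=I_n$ and $\int cc^\top=I_m$. Equilibrium means $\sigma(u')=a\cdot\xi$, so
$$
G(f)=h(\xi):=-(1-\beta^2)^{-1}\int_0^1c\,\sigma(-a\cdot\xi)\,dz.
$$

Split each element into six equal parts, and take $u_0=0$. For $(x,q)\in\mathbb R^{n+m}$, put $s=a\cdot x$ and $t=c\cdot q$. Prescribe the trial strain $(s,-s,t,-t,6t,0)$ on the six parts. As test strains, take the components of
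$$
a\,(1,-1,0,0,0,2)\quad\text{and}\quad c\,(0,\lambda,1,-1,0,-\lambda),\qquad\lambda=2/(1-\beta^2).
$$
Since $\sigma(s)-\sigma(-s)=2s$, we obtain
$$
\widehat K(x,q)=\tfrac13\big(x,\;q-h(x)\big),\qquad W^*f=\tfrac13(\xi,0),\qquad CV(x,q)=q.
$$
This ROM has order $n+m$ and is exact on the support of the prior. Its stability constant is bounded in terms of $\beta$ alone.

For comparison, let $c=a$ and consider a Galerkin ROM with $u_0=0$ and read-out $C$. The energy is positively homogeneous of degree two, so the minimal potential energies are $-\frac12\langle f,u\rangle$ and $-\frac12\langle f,\widehat u\rangle$. Strong convexity gives
$$
\xi\cdot(G-\widehat G)=\langle f,u-\widehat u\rangle\ge(1-\beta)\|u-\widehat u\|^2.
$$
Exactness therefore forces the trial space to contain every solution. If the $J$ values of $a$ are pairwise nonparallel, then the element strains are linearly independent functions of $\xi$, because their kinks differ. For $n=m=2$, such a Galerkin ROM needs order $J$, while the ROM above has order $4$.

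### 4.2 Constrained bar

Let $\sigma$ be the inverse of $\tau(F)=F+\frac12\cos F$. Put $M=n^5$, $\Omega=\{0,\dots,M-1\}^n$ and $J=2|\Omega|$. Divide $I_1=(0,1)$ into $4|\Omega|$ equal elements labelled $(\omega,l,\pm)$, with $\omega\in\Omega$ and $l\in\{0,1\}$. Divide $I_2=(1,2)$ into $2^J$ equal elements labelled $s\in\{-1,1\}^J$.

For $e\in L^2(I_1)$ with element means $\bar e$, define
$$
p_e(t)=(8|\Omega|)^{-1/2}\sum_{\omega,l,\pm}\mathrm i^{\,l}\,\bar e(\omega,l,\pm)\exp(-\mathrm i\,\omega\cdot t),\qquad t\in\mathbb T^n.
$$
Fix a Borel set $A\subset\mathbb T^n$, and let $dt$ be normalised Haar measure. The quadratic form $e\mapsto\int_A|p_e|^2dt$ has rank at most $J$. It therefore equals $|Re|^2$ for a linear map $R:L^2(I_1)\to\mathbb R^J$ that depends only on $\bar e$.

Let $Te\in L^2(I_2)$ take the value $s\cdot Re$ on element $s$. Parseval's identity and the moments of random signs give
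$$
\int Te=0,\qquad\|Te\|_{L^2}^2=\int_A|p_e|^2dt\le\|e\|_{L^2}^2,\qquad\|Te\|_{L^4}^4\le3\|Te\|_{L^2}^4.\tag{4.1}
$$

For a coupling constant $\eta>0$, let $\mathcal V_A$ consist of those $u\in H^1(0,2)$ with $u(0)=0$ for which the element means of $u'$ on $I_2$ equal
$$
\eta\,T(u'|_{I_1})+u(2)-u(1).
$$
These are finitely many linear constraints on the nodal displacements. The sensor and the load are
$$
Cu=u(2)-u(1),\qquad\langle f,w\rangle=\int_{I_1}F_\xi w'\,dz,
$$
where $F_\xi=\pm(\omega\cdot\xi-l\pi/2)$ on element $(\omega,l,\pm)$ and $\xi\sim\mathcal N(0,I_n)$. Assumptions 2.1 and 2.2 hold, with $B$ inside any element. Also $\|C\|=1$, $S$ is injective, and $\|S\|\le M\sqrt n\le n^6$.

Let $\zeta_1,\dots,\zeta_n$ be independent, with the Fejér density $(2\pi M)^{-1}|\sum_{j=0}^{M-1}\exp(\mathrm ijt)|^2$ on $[-\pi,\pi]$. Put $h_A(\xi)=\mathbb P_\zeta(\xi+\zeta\in A)$, reading points modulo $2\pi$.

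**Proposition 4.1.** There is an absolute constant $\eta\in(0,\frac13]$ such that, with $a=\eta^2/32$, the forward model $G_A$ of this bar satisfies
$$
\big|G_A(f)-\tfrac12+a\,h_A(\xi)\big|\le a/100\qquad\text{for all }n,\ A,\ \xi.
$$

The proof is in Appendix A.3. The sensor thus reports a smoothed indicator of an arbitrary set, with an amplitude that does not depend on $n$.

## 5 Conclusion

For the quasilinear problems considered here, projecting the equation costs nothing in order. Petrov–Galerkin models of order $r\ge2$ approach the best rank-$r$ surrogate, and Galerkin models with a fitted read-out do so at order at most $2r$. The obstruction is stability, which can raise the required order from at most $n$ to $n^{\Theta(n)}$.

The lower bound uses a very large system of nonlocal constraints, whereas the bar in Section 4.1 has a small, exact and stable ROM. It remains open which of these behaviours governs unconstrained bodies in two and three dimensions.

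## Appendix A. Proofs

### A.1 Proofs for optimal low-rank approximation

*Proof of Lemma 2.3.* Let $p$ and $\widehat p$ be the laws of $G(f)+Z$ and $\widehat G(f)+Z$. Apply the chain rule to the two joint laws of load and data, conditioning first on the load and then on the data. This gives
$$
\tfrac12\mathbb E|G-\widehat G|^2=\mathrm{D_{KL}}(p\|\widehat p)+\mathcal D(\widehat G).
$$
Convergence of $\widehat G$ in $L^2(\mu)$ implies weak convergence of $\widehat p$. Both claims follow, since the divergence is nonnegative and weakly lower semicontinuous. ∎

*Proof of Proposition 2.4.* Let $\varphi_j$ be orthonormal eigenvectors of $\mathcal H$. Since $S^*$ is surjective, we can choose $w_j$ with $S^*w_j=\varphi_j$ for $j\le\min\{r,n\}$. Set any remaining columns to zero. The conditional Gaussian Poincaré inequality shows that $h_r=\mathbb E[h\mid W^*f]$ satisfies $\mathbb E|h-h_r|^2\le\sum_{j>r}\delta_j^2$.

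Let $\Pi$ project onto the leading $\min\{r,m\}$ eigenvectors of $\operatorname{Cov}(h)$, and put $\widetilde G=\mathbb Eh+\Pi(h_r-\mathbb Eh)$. Then
$$
|h-\widetilde G|^2=|\Pi(h-h_r)|^2+|(I-\Pi)(h-\mathbb Eh)|^2.
$$
Taking expectations completes the proof. ∎

### A.2 Proofs for optimal model reduction

*Proof of Lemma 3.1.* (1) Write $\sigma_0=\nabla\Psi_0$. If $\Psi_0$ had degree at most two in each matrix entry separately, then Lagrange interpolation would show that it is a polynomial. Its Hessian is bounded, so $\sigma_0$ would be affine. Hence there are $F,i,j$ for which $s(t)=\sigma_0(F+t\,e_i\otimes e_j)_{ij}$ is not affine.

Let $Q=(-\frac12,\frac12)^d$. Choose $\phi_0,\phi\in C_c^\infty(Q;\mathbb R^N)$ that equal $Fz$ and $\frac12z_j^2e_i$ respectively on $\frac12Q$. Let $\psi=\chi e_i$ with $\chi\in C_c^\infty(\frac12Q)$, and define
$$
\rho(t)=\int_Q\sigma_0(\nabla\phi_0+t\nabla\phi):\nabla\psi,\qquad\rho_0(t)=\int_Q\sigma_0(t\nabla\phi):\nabla\phi.
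$$
Both functions are $C^1$ and Lipschitz, and $\rho_0(0)=0$. Strong monotonicity, applied to multiples of a rescaled copy of $\phi$ in $B$, gives $\rho_0'\ge\alpha\|\nabla\phi\|_{L^2}^2>0$.

Let $\bar\chi(z_j)$ be the integral of $\chi$ over the other coordinates. On the support of $\chi$ the stress depends only on $z_j$, so
$$
\rho(t)=\int s(ty)\bar\chi'(y)\,dy=-t\int s'(ty)\bar\chi(y)\,dy.
$$
Choose $t_1$ and $|y_1|<\frac14$ with $s'(t_1y_1)\ne s'(0)$, and take $\bar\chi\ge0$ concentrated near $y_1$. Then $\rho(0)=0$ and $\rho(t_1)\ne t_1\rho'(0)$, so $\rho$ is not affine.

With $\omega(y)=y\bar\chi'(y)$, we have $\rho'(t)=\int s'(ty)\omega(y)\,dy$. For $\lambda>0$, a change of variables gives
$$
|\rho'(\lambda t)-\rho'(t)|\le L\,\|\lambda^{-1}\omega(\cdot/\lambda)-\omega\|_{L^1}.
$$
Taking $\lambda=1+h/t$ and letting $|t|\to\infty$ proves (1).

(2) Let $P\subset B'$ be an axis-parallel cube, divided into $k^d$ equal cubes $z_\iota+\ell Q$. For $\varphi\in C_c^\infty(Q;\mathbb R^N)$, let $\varphi^P$ equal $\ell\varphi((z-z_\iota)/\ell)$ on each small cube and zero elsewhere. For continuous $\Theta$,
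$$
\int_P\Theta(\nabla\varphi_1^P,\nabla\varphi_2^P)=|P|\int_Q\Theta(\nabla\varphi_1,\nabla\varphi_2),\tag{A.1}
$$
independently of $k$. As $k\to\infty$, $\varphi^P$ stays bounded in $\mathcal V$ and tends to zero uniformly, hence weakly in $\mathcal V$. Dominated convergence gives
$$
\mathbb E|\langle f,\varphi^P\rangle|^2\to0.\tag{A.2}
$$

Let $(\phi_l,\psi_l)$ be $(\phi_0,\psi)$ if $\rho_l=\rho$, and $(0,\phi)$ if $\rho_l=\rho_0$. Choose disjoint cubes $P_l\subset B'$ of equal volume $t$, and put
$$
\begin{aligned}
\widetilde u_0&=u_0+\sum_l(\phi_l+b_l\phi)^{P_l},\\
\widetilde Vx&=Vx+\sum_l(a_l\cdot x)\,\phi^{P_l},\\
\widetilde Wx&=Wx+t^{-1}\sum_l(c_l\cdot x)\,\psi_l^{P_l}.
\end{aligned}
$$
The original gradients vanish on $B'$. Thus $D\setminus B'$ contributes $\widehat K$ to the new reduced operator, and by (A.1) the cube $P_l$ contributes $c_l\rho_l(a_l\cdot x+b_l)$. The changes in $u_0$ and $V$ have norm $O(\sqrt t)$, uniformly in $k$. Choose $t$ small, and then choose $k$ large using (A.2). ∎

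We need three auxiliary lemmas. The first makes Lemma 3.1 applicable to arbitrary bases.

**Lemma A.1.** Finitely many elements of $\mathcal V$ can be made constant on a common ball $B'\subset B$ by arbitrarily small changes in $\mathcal V$ that are supported in $B$.

*Proof.* Take concentric balls $B_\delta\subset B_{2\delta}\subset B$. Let $\chi\in C_c^\infty(B_{2\delta})$ take values in $[0,1]$, equal $1$ on $B_\delta$, and satisfy $|\nabla\chi|\le2/\delta$. Replace $u$ by $u-\chi(u-\bar u)$, where $\bar u$ is its mean on $B_{2\delta}$. By the Poincaré inequality, the change has norm $O(\|\nabla u\|_{L^2(B_{2\delta})})$, which tends to zero with $\delta$. ∎

To obtain well-posedness we must approximate on all of $\mathbb R^r$, in the norm $\|h\|_{\mathrm L}=|h(0)|+\sup|Dh|$.

**Lemma A.2.** Every $h\in C_c^1(\mathbb R^r)$ lies in the $\|\cdot\|_{\mathrm L}$-closure of the span of the functions $\rho(a\cdot x+b)$.

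*Proof.* The span contains the constants, so it suffices to approximate gradients. By Lemma 3.1, some difference $\beta=\rho'(\cdot+h_0)-\rho'$ is a nonzero element of $C_0(\mathbb R)$.

Hornik's theorem [8, Theorem 1] states that, for bounded nonconstant $\beta$, the functions $\beta(at+b)$ span a dense subspace of $L^1(\nu)$ for every finite measure $\nu$ on $\mathbb R$. Suppose a finite signed measure annihilates those with $a\ne0$. By dominated convergence it annihilates all of them. Applying the theorem to its total variation shows that it is zero. By duality, the functions with $a\ne0$ span a dense subspace of $C_0(\mathbb R)$. Hence the closure contains $\gamma(\omega\cdot x)$ whenever $\gamma'\in C_0(\mathbb R)$.

By mollification we may assume $h\in C_c^\infty$. Fourier inversion in polar coordinates gives
$$
h(x)=\int_{S^{r-1}}\gamma_\omega(\omega\cdot x)\,d\omega,\qquad\gamma_\omega(t)=(2\pi)^{-r}\operatorname{Re}\int_0^\infty\hat h(s\omega)\exp(\mathrm ist)s^{r-1}ds.
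$$
The map $\omega\mapsto\gamma_\omega'$ is continuous into $C_0(\mathbb R)$. Hence these functions are uniformly bounded, and for each $\varepsilon>0$ there is $t_0$ with $|\gamma_\omega'(t)|\le\varepsilon$ for all $\omega$ and $|t|\ge t_0$.

Partition the sphere into sets $S_l$ of diameter at most $\delta$, pick $\omega_l\in S_l$, and put $h_\delta(x)=\sum_l|S_l|\gamma_{\omega_l}(\omega_l\cdot x)$. This function lies in the closure, and $\nabla h_\delta\to\nabla h$ uniformly on bounded sets as $\delta\to0$.

If $|x|\ge R$, then the sets $S_l$ with $|\omega_l\cdot x|<t_0$ lie in the band $|\omega\cdot x|/|x|\le t_0/R+\delta$. For large $R$ and small $\delta$, this band has measure at most $\varepsilon$. Thus $|\nabla h_\delta|=O(\varepsilon)$ on $\{|x|\ge R\}$, where $\nabla h=0$. The convergence is therefore uniform on $\mathbb R^r$. ∎

The last lemma is a variant of a known fact [2].

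**Lemma A.3.** Let $r\ge2$, and let $\nu$ be a probability measure on $\mathbb R^r$ with finite second moment. The smooth diffeomorphisms that equal the identity outside a compact set are dense in $L^2(\nu;\mathbb R^r)$.

*Proof.* It suffices to approximate a continuous, compactly supported $g$. Choose an open cube $P$ that contains its support and range, with $\int_{P^c}|x|^2d\nu$ small. Using a fine grid whose faces are $\nu$-null, choose finitely many disjoint small open cubes $P_l\subset P$ with centres $p_l$. Choose them, and compact concentric cubes $P_l'\subset P_l$, so that $(\operatorname{diam}P)^2\,\nu(P\setminus\bigcup P_l')$ is small.

Pick distinct points $q_l\in P$ close to $g(p_l)$. In dimension at least two, the compactly supported diffeomorphisms of a connected open set act transitively on tuples of distinct points. Hence one of them, $\Phi_2$, supported in $P$, sends each $p_l$ to $q_l$. Let $\Phi_1$ be a diffeomorphism supported in $\bigcup P_l$ that contracts each $P_l'$ into a sufficiently small neighbourhood of $p_l$.

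Then $\Phi_2\circ\Phi_1$ is uniformly close to $g$ on $\bigcup P_l'$. It differs from $g$ by at most $\operatorname{diam}P$ on the rest of $P$, and by $|x|$ outside $P$. ∎

*Proof of Theorem 3.2.* By density, we may assume that $g$ is continuous and compactly supported. Then $u_0+Vg(W^*f)$ depends continuously on $(u_0,V,W)$ in mean square. By Lemma A.1, we may assume that these functions are constant on a ball $B'\subset B$. Put $\theta=W^*f$, and fix $\delta>0$.

By dominated convergence, the reduced operator $\widehat K$ of $(u_0,V,W)$ is $C^1$ with bounded derivative. For large $M$, the map
$$
K_0=\widehat K+H_0,\qquad H_0(x)=M\big(\rho_0(x_1),\dots,\rho_0(x_r)\big),
$$
is therefore strongly monotone and Lipschitz. It is thus a bi-Lipschitz bijection.

Apply Lemma A.3 to $K_0\circ g$ and the law of $\theta$. Since $K_0^{-1}$ is Lipschitz, we obtain a diffeomorphism $\Phi$ for which $K_1=\Phi^{-1}\circ K_0$ satisfies
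$$
\mathbb E|K_1^{-1}(\theta)-g(\theta)|^2\le\delta^2.
$$
The map $K_1$ is bi-Lipschitz, and $K_1-K_0\in C_c^1(\mathbb R^r;\mathbb R^r)$. Put $\Lambda=\operatorname{Lip}(K_1^{-1})$.

For any $0<\delta'\le1/(2\Lambda)$, Lemma A.2 gives a network $H_1$ such that $K_2=K_0+H_1$ satisfies $\|K_2-K_1\|_{\mathrm L}\le\delta'$. By the contraction principle, $K_2$ is a bijection with $\operatorname{Lip}(K_2^{-1})\le2\Lambda$. Moreover,
$$
|K_2^{-1}(\theta)-K_1^{-1}(\theta)|\le2\Lambda\big|(K_1-K_2)(K_1^{-1}(\theta))\big|\le2\Lambda\delta'\big(1+|K_1^{-1}(\theta)|\big).
$$
For small $\delta'$, it follows that $\mathbb E|K_2^{-1}(\theta)-g(\theta)|^2\le4\delta^2$.

Finally, apply Lemma 3.1 with $H=H_0+H_1$. The resulting ROM has reduced operator $K_2$, so it is well-posed, and $\widehat u(f)=\widetilde u_0+\widetilde VK_2^{-1}(\widetilde W^*f)$. As the tolerance in (3.1) tends to zero, $K_2$ stays fixed and $\widehat u(f)$ converges in mean square to $u_0+VK_2^{-1}(\theta)$. Since $\delta$ was arbitrary, the theorem follows. ∎

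*Proof of Corollary 3.3.* Given (2.2), the surjectivity of $C$ provides $u_0$ and $V$ with $Cu_0=b$ and $CV=U$. Theorem 3.2 then gives density. Upper semicontinuity of $\mathcal D$ and the inclusion $\mathscr R_r\subset\mathscr S_r$ give (3.2). The bound follows from Lemma 2.3 and Proposition 2.4. ∎

*Proof of Theorem 3.4.* Put $s=\min\{r,m\}$, and rewrite (2.2) with $U\in\mathbb R^{m\times s}$ and $g:\mathbb R^r\to\mathbb R^s$. As above, we may assume that $g$ is continuous and compactly supported, and that $W$ is injective with columns constant on a ball $B'\subset B$.

The map $K_0(x)=W^*K(Wx)$ is a bi-Lipschitz bijection. Put $\theta=W^*f$. Approximate $g\circ K_0$ uniformly by a $C_c^1$ map and apply Lemma A.2. This gives $H(x)=\sum_lc_l\rho(a_l\cdot x+b_l)$, with $c_l\in\mathbb R^s$, such that $H(K_0^{-1}(\theta))$ is arbitrarily close to $g(\theta)$ in mean square.

In $B'$, choose mutually disjoint cubes $R_1,\dots,R_s$ of a fixed volume $t_0$ and $P_l$ of small volume $t$. In the notation of (A.1), define a Galerkin ROM by
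$$
u_0=\sum_l(\phi_0+b_l\phi)^{P_l},\qquad V(x,q)=Wx+\sum_l\big((a_l\cdot x)\phi+(c_l\cdot q)\psi\big)^{P_l}+\sum_{j=1}^sq_j\phi^{R_j}.
$$
Its reduced operator $K_t$ does not depend on the subdivision parameter $k$. It is strongly monotone uniformly in $t$, because
$$
\|V(x,q)\|^2\ge\|Wx\|^2+t_0\|\nabla\phi\|_{L^2}^2|q|^2.
$$
By (A.2), $V^*f\to(\theta,0)$ in mean square as $k\to\infty$. We therefore first study the equation $K_t(x,q)=(\theta,0)$. By (A.1) it reads
$$
K_0(x)+t\,O(1+|x|+|q|)=\theta,\qquad t_0\rho_0(q_j)+tH_j(x)+t\,O(|q|)=0,
$$
with constants independent of $t$ and $\theta$.

Strong monotonicity gives $|x|+|q|=O(1+|\theta|)$. The first equation then shows that $x\to K_0^{-1}(\theta)$ as $t\to0$. The second shows that $|q|/t=O(1+|\theta|)$ and
$$
-t_0\rho_0'(0)\,q/t\to H(K_0^{-1}(\theta)).
$$
This convergence holds pointwise, and hence in mean square by dominated convergence.

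Since $V$ is injective, $b-t_0\rho_0'(0)t^{-1}Uq$ is a bounded affine function of the reduced state. Use it as the read-out, and choose first $t$ small and then $k$ large. The bound on $\mathcal D$ follows from Lemma 2.3. ∎

### A.3 Proofs for the lower bound

In this subsection, all implied constants are absolute.

*Proof of Proposition 4.1.* Let $e_1,e_2$ be the strains on $I_1,I_2$, and put $q=G_A(f)$ and $X=Te_1$. Testing with functions supported in one element shows that the strains are piecewise constant. The constraints and the remaining equilibrium conditions are
$$
e_2=q+\eta X,\qquad\sigma(e_1)+\eta T^*\sigma(e_2)=F_\xi,\qquad\int_{I_2}\sigma(e_2)=0.
$$
All norms below are $L^2$ norms. Since $\sigma(e_2)$ has mean zero,
$$
\|\sigma(e_2)\|\le\|\sigma(e_2)-\sigma(q)\|\le2\eta\|X\|.
$$
As $\tau$ is $\frac32$-Lipschitz and $\|T\|\le1$, we obtain $\|X-T\tau(F_\xi)\|\le3\eta^2\|X\|$.

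The identity $\tau(F)+\tau(-F)=\cos F$ gives
$$
p_{\tau(F_\xi)}(t)=(8|\Omega|)^{-1/2}\sum_{\omega\in\Omega}\exp(\mathrm i\,\omega\cdot(\xi-t)).
$$
By (4.1), $\|T\tau(F_\xi)\|^2=h_A(\xi)/8$. For $\eta\le\frac13$, it follows that $\|X\|\le1$ and $\|X\|^2=h_A(\xi)/8+O(\eta^2)$.

The second and third derivatives of $\sigma$ are bounded. Taylor's formula and (4.1) yield
$$
0=\int_{I_2}\sigma(q+\eta X)=\sigma(q)+\tfrac12\eta^2\sigma''(q)\|X\|^2+O(\eta^3).
$$
Now $\sigma(\frac12)=0$, $\sigma'(\frac12)=1$ and $\sigma''(\frac12)=\frac12$. We obtain first $q=\frac12+O(\eta^2)$, and then $q=\frac12-\eta^2h_A(\xi)/32+O(\eta^3)$. Fixing $\eta$ small enough completes the proof. ∎

The next lemma converts posterior accuracy into forward accuracy.

**Lemma A.4.** For every $\gamma>0$ there is $c_\gamma>0$ with the following property. If $m=1$, $0\le G\le1$ almost surely, and $\mathcal D(\widehat G)\le c_\gamma$, then $\mu(|\widehat G-G-b|>\gamma)\le\gamma$ for some $b\in\mathbb R$.

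*Proof.* For $y\in[-1,2]$, the density of $Y$ and the density $d\mu^y/d\mu$ are bounded below by positive absolute constants. Hence there are $y_1\in[-1,0]$ and $y_2\in[1,2]$ with $\mathrm{D_{KL}}(\mu^{y_i}\|\widehat\mu^{y_i})=O(c_\gamma)$. By Pinsker's inequality, $R_i=d\widehat\mu^{y_i}/d\mu^{y_i}$ satisfies $\int|R_i-1|\,d\mu=O(\sqrt{c_\gamma})$. On the other hand,
$$
\log R_2-\log R_1=(y_2-y_1)(\widehat G-G)+\text{const},\qquad y_2-y_1\ge1.
$$
Markov's inequality proves the claim. ∎

*Proof of Theorem 3.5.* We use the bars of Section 4.2, with $\eta$ and $a$ from Proposition 4.1.

*Step 1: many separated problems.* Divide $\mathbb T$ into $n$ arcs of equal probability under $\xi_1$. Their products are $n^n$ equiprobable boxes. Let $A$ be a union of boxes.

The density of $\xi_j$ modulo $2\pi$, with respect to arc length, is at most $1$. Given $\zeta_j$, the points $\xi_j$ and $\xi_j+\zeta_j$ therefore lie in different arcs with probability at most $n|\zeta_j|$. Also $\mathbb E\zeta_j^2\le\frac{\pi^2}2\mathbb E(1-\cos\zeta_j)=\pi^2/(2M)$. Thus
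$$
\mathbb E|h_A(\xi)-1_A(\xi)|\le3n^2/\sqrt M=3/\sqrt n.
$$
Proposition 4.1 and Markov's inequality give
$$
\mathbb P\big(|G_A-\tfrac12+a1_A|>a/50\big)\le300/\sqrt n.\tag{A.3}
$$

For a fixed union $A$, Hoeffding's inequality shows that at most a fraction $2\exp(-n^n/8)$ of all unions $A'$ violate
$$
\tfrac14\le\mathbb P(\xi\in A\triangle A')\le\tfrac34.\tag{A.4}
$$
Greedy selection yields a family $\mathcal A$ of at least $\frac12\exp(n^n/8)$ unions, any two of which satisfy (A.4).

*Step 2: few stable ROMs.* Let $\Lambda\ge n$. Consider a well-posed ROM for any of these bars with $r,\kappa,\|\widetilde C\|\le\Lambda$. Take orthonormal bases of its trial and test spaces, and use $\widehat u(f_0)$ as reference state. Then $\widehat G=\text{const}+\widehat c\cdot x(\xi)$, where
$$
K^\circ(x(\xi))=\widehat S\xi,\qquad K^\circ=\widehat K-\widehat K(0),\qquad\widehat S=W^*S.
$$
Here $|\widehat c|\le\Lambda$, $\|\widehat S\|\le n^6$ and $\operatorname{Lip}((K^\circ)^{-1})=\kappa\le\Lambda$. In particular, $|x(\xi)|\le\Lambda^8$ whenever $|\xi|\le n$.

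The function $\widetilde\sigma(e)=\sigma(e)-e$ is $2\pi$-periodic, $1$-Lipschitz and bounded by $\frac12$. Let $v,w:(0,2)\to\mathbb R^r$ collect the derivatives of the basis functions, and put $b=u_0'$. Then $\int|v|^2=\int|w|^2=r$, and
$$
K^\circ(x)=Ex+\int_0^2w\,\big[\widetilde\sigma(b+v\cdot x)-\widetilde\sigma(b)\big]\,dz,\qquad E=\int_0^2wv^\top dz,\quad\|E\|\le1.
$$
We approximate this map on the ball $|x|\le\Lambda^8$ in three stages.

First, discard from the nonlinear integral the set where $|v|$ or $|w|$ exceeds $2\Lambda^4$. This set has measure at most $r/(2\Lambda^8)$. By the Cauchy–Schwarz inequality, the error is at most $\Lambda^{-3}$. The remaining integrand is bounded by $2\Lambda^4$ and is $4\Lambda^8$-Lipschitz in $x$.

Second, replace the integral by an equal-weight quadrature at independent uniform points. The ball has a $\Lambda^{-11}$-net of cardinality $\exp(O(\Lambda\log\Lambda))$. Apply Hoeffding's inequality and a union bound over the net and the $r$ components. This shows that some choice of $\Lambda^{O(1)}$ points has error $O(\Lambda^{-3})$ on the whole ball.

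Third, reduce the sampled values of $b$ modulo $2\pi$. Round them, the sampled values of the truncated $v$ and $w$, and the entries of $E$, $\widehat S$ and $\widehat c$, to a grid of spacing $\Lambda^{-20}$. The resulting change in the approximation of $K^\circ$ is $O(\Lambda^{-3})$.

Call $r$, together with the rounded numbers, the *code* of the ROM. It has $\Lambda^{O(1)}$ entries with $\Lambda^{O(1)}$ possible values each. Hence there are at most $\exp(\Lambda^{c_1})$ codes, for an absolute constant $c_1$.

Suppose two ROMs, indexed by $1$ and $2$ and possibly belonging to different bars, have the same code. For $|\xi|\le n$,
$$
|x_1-x_2|\le\Lambda\big(|\widehat S_1\xi-\widehat S_2\xi|+|K_2^\circ(x_2)-K_1^\circ(x_2)|\big)=O(\Lambda^{-2}).
$$
Their outputs therefore differ by a constant plus $O(1/n)$ on $\{|\xi|\le n\}$. This event has probability at least $1-1/n$.

*Step 3: proof of (1).* Put $\Lambda=n^{n/(2c_1)}$ and $\gamma=a/100$, and let $n$ be large. Suppose every $A\in\mathcal A$ admits a ROM with $r,\kappa,\|\widetilde C\|\le\Lambda$ and $\mathcal D\le c_\gamma$. There are at most $\exp(n^{n/2})$ codes, so two distinct sets $A,A'$ share a code.

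Combine Step 2, Lemma A.4 and (A.3). With probability at least $\frac9{10}$, the function $a(1_A-1_{A'})$ lies within $a/4$ of a fixed constant. Hence $1_A-1_{A'}$ takes a single value in $\{-1,0,1\}$ with probability at least $\frac9{10}$. This contradicts (A.4). So (1) holds for some $A\in\mathcal A$ and every $c\le\min\{c_\gamma,1/(2c_1)\}$.

*Step 4: proof of (2).* Take a $\delta$-net of $\{|\xi|\le R\}$ that contains $0$ and has at most $(3R/\delta)^n$ points. Use the Galerkin ROM on the span of the corresponding solutions. It has $\kappa\le1/\alpha=\frac32$. Strong monotonicity and Galerkin orthogonality give $\|u-\widehat u\|\le(L/\alpha)\operatorname{dist}(u,\operatorname{ran}V)$.

The solution is $\frac32n^6$-Lipschitz in $\xi$, and $\mathbb E|\xi|^4\le3n^2$. Therefore
$$
\mathbb E|G-\widehat G|^2=O\big(n^{12}(\delta^2+n^2/R^2)\big).
$$
Take $\delta$ to be a small multiple of $\sqrt\varepsilon\,n^{-6}$ and $R$ a large multiple of $n^7/\sqrt\varepsilon$. Lemma 2.3 then proves (2), after decreasing $c$ if necessary. ∎
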